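# Randomness–Gradient Trade-offs of Data-Dependent Shuffling Algorithms for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shuffling algorithms for nonconvex finite sums may generate the order of each epoch at random, by a fixed rule, or from the gradients observed so far. This paper determines how unpredictable these orders must be for any algorithm to outperform gradient descent, which needs $\mathcal O(nN)$ gradient oracle calls with $N=L\Delta/\epsilon^2$. Unpredictability is measured by the order entropy, namely the logarithm of the number of orders that an epoch can take on a given objective, summed over the epochs. We show that being $s$ times faster than gradient descent requires order entropy $\Omega(N\log s)$ under mean-squared smoothness and $\Omega(N)$ under individual smoothness, once $s$ exceeds a universal constant. The orders may depend arbitrarily on earlier epochs. A variance-reduced algorithm matches both bounds up to the optimal speed-up. Hence the two smoothness classes, which have the same gradient complexity, differ in their need for randomness. It also follows that a data-dependent shuffling algorithm with an $R$-bit seed has speed-up $\mathcal O(R+1)$, whereas the known deterministic lower bound gives only $\mathcal O(2^R)$.

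**Key Words:** Shuffling, Variance reduction, Randomness complexity, Lower bounds, Nonconvex optimization

## 1 Introduction

Nonconvex finite sums are usually minimized by algorithms that visit the samples epoch by epoch. The order of an epoch can be fixed, shuffled once, or reshuffled [2]. It can also be computed from the gradients of previous epochs, as in gradient balancing [5]. Variance reduction has been combined with shuffling in [1, 3, 4]. In particular, the PVR-RG algorithm of [1] accepts deterministic and random permutations alike and refreshes its anchor by a Bernoulli trial. Its reported complexity $\mathcal O(n\epsilon^{-2})$ equals that of gradient descent. This raises the question of whether a few coins, together with well-chosen orders, can do better.

The two extreme cases are understood. Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $N=L\Delta/\epsilon^2$. With unlimited randomness, SPIDER [6] and PAGE [7] find an $\epsilon$-stationary point in $\mathcal O(n+\sqrt nN)$ calls. The recent work [8] proved this optimal under both individual and mean-squared smoothness. For deterministic algorithms, the work [9] proved that $\Omega(nN)$ calls are necessary, following the convex result in [10]. Between the extremes, one can run all seeds and test each output with a full gradient. Combined with [9], this shows only that a speed-up $s$ needs $\log s-\mathcal O(1)$ random bits.

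Related questions have been studied in other models. The work [11] showed that $k$ adaptively chosen estimation problems cost $\Omega(k)$ random bits when each estimator is run once and an adversary poses each problem after seeing the previous answer. The work [12] showed how samples can be reused across the subproblems of variance-reduced methods. The work [13] constructed losses that record the samples in the iterate of SGD. In our setting the objective is fixed before the run, and the algorithm may revisit any point and adapt its orders to the objective. Our contributions are as follows.

- This paper proves lower bounds on the order entropy of algorithms with data-dependent orders, arbitrary query points and unlimited memory. The main tool is a smooth nonconvex chain of length $T$ whose approximate stationary points solve a linear system to precision exponentially small in $T$. This precision is enough to charge every possible order separately.
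- The bounds are tight for all speed-ups between a large constant and the optimal order. Under mean-squared smoothness, a speed-up $s$ costs $\Theta(N\log s)$ bits. Under individual smoothness there is a threshold: below $cN$ bits only a constant speed-up is possible, while $CN$ bits give the optimal one.

Section 2 describes the model and the algorithm. Section 3 proves the lower and upper bounds. Section 4 applies them to common shuffling schemes, and Section 5 concludes.

### 1.1 Notation

We write $[n]=\{0,\dots,n-1\}$, and logarithms are to base two. The symbol $\|\cdot\|$ denotes the Hilbert norm or the operator norm, $D$ the derivative, and $\top$ the adjoint. The orthogonal projection onto $V$ is $\Pi_V$, and $\mathbb E_i$ is the average over $i\in[n]$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 2 Problem Description and Algorithm Design

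We consider the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i\in[n]}f_i(x),\qquad f(0)-\inf f\le\Delta. \tag{1}$$

An oracle call $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm *solves* a class of instances if its output satisfies $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$ on every instance of every dimension.

An algorithm makes $Q=Q_1+\dots+Q_P$ calls in $P$ consecutive *stages*. At the beginning of stage $p$, it chooses a *plan* in $[n]^{Q_p}$, which lists the indices of that stage. Plans, query points and the output are arbitrary Borel functions of the algorithm's randomness and of all earlier answers. We call the algorithm *epoch-wise* if every $Q_p\ge n$. Plans need not be permutations, so full gradient passes and sampling with replacement are included.

**Definition 2.1.** *Suppose that, on each instance of the class, the plan of stage $p$ takes at most $2^{R_p}$ values as the randomness varies, where $R_p$ is an integer. The set of values may depend on the instance. The order entropy is $H=R_1+\dots+R_P$.*

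The numbers $Q_p$ and $R_p$ may depend on $n,L,\Delta,\epsilon$, but not on $d$. Randomness that does not affect the plans is free. An algorithm driven by an $R$-bit seed has $H\le PR$.

We next describe the algorithm that attains our lower bounds. Let $b=16^q\le\min\{\sqrt n,N\}$ for an integer $q\ge1$, and let $m=b^2$. Split $[n]$ into groups $I_a$, $a\in[m]$, of size at most $2n/m$, and put

$$F_a=\frac mn\sum_{i\in I_a}f_i .$$

Then $f$ is the average of the $F_a$. Identify $[m]$ with the field of $m$ elements. A uniformly random affine map of this field costs $2\log m$ bits, and its values are uniform and pairwise independent [17].

**Algorithm 1** Variance-reduced gradient descent with affine sampling

**Initialization:** Choose $\ell\in\{1,q\}$. Set $\tau_0=0$ and $\eta=1/(4L)$. Let $S$ be the power of two in $[24N,48N)$.

**for** $k=0,\dots,\lceil S/\ell\rceil-1$ **do**

1. If $\lceil b/\ell\rceil$ divides $k$, reset $v_k=\nabla f(\tau_k)$.
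2. Draw independent random affine maps $\pi_k,\pi_k'$. Set $\hat f_k=\frac1b\sum_{a\in[b]}F_{\pi_k(a)}$ and $x_k^0=\tau_k$.
3. For $j=0,\dots,\ell-1$, compute
$$g_k^j=\nabla\hat f_k(x_k^j)-\nabla\hat f_k(\tau_k)+v_k,\qquad x_k^{j+1}=x_k^j-\eta g_k^j .$$
4. Set $\tau_{k+1}=x_k^\ell$ and
$$v_{k+1}=v_k+\frac1b\sum_{j\in[\ell]}\sum_{a\in[b]}\Big(\nabla F_{\pi_k'(jb+a)}(x_k^{j+1})-\nabla F_{\pi_k'(jb+a)}(x_k^j)\Big).$$

**end for**

**Output:** one of the first $S$ points $x_k^j$ with $j<\ell$, chosen uniformly.

**Remark 2.1.** *Step 3 is the SVRG estimator [15] used in [1], with an inexact anchor gradient and one batch kept for $\ell$ steps. Step 4 is the recursive estimator of [16, 6]. After padding with dummy calls, Algorithm 1 is an epoch-wise algorithm with a single stage.*

## 3 Theoretical analysis

We work under either of the following assumptions. The first implies the second.

**Assumption 3.1** (individual smoothness). *For all $i,x,y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.*

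**Assumption 3.2** (mean-squared smoothness). *For all $x,y$, we have $\mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$.*

### 3.1 The hard objective

The objective contains one *segment* for each stage. A segment is built on a linear system with a separate subsystem for each possible plan, which that plan cannot solve. One subsystem carries only a $2^{-R_p/2}$ fraction of the solution's norm, so the segment magnifies errors by a factor $\Lambda$ from each block to the next. Withholding equations from the components about to be visited follows [9, 10]. The use of gates and clipping in a chain follows [14].

Let $\Lambda_0\le\Lambda\le n^{1/10}$, where $\Lambda_0$ is a large universal constant, and put $\rho=\Lambda^{-5}$. Let $M$ be a large integer. We describe segment $p$, mostly omitting the index $p$.

Take a list $\Sigma$ of $2^{R_p}$ plans, possibly with repetitions. Cut the stage into $K=\lceil Q_p/\lfloor\rho^2n\rfloor\rceil$ consecutive *windows* of at most $\rho^2n$ calls. Let $A_{\sigma,k}$ be the set of indices in window $k$ of plan $\sigma$.

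The unknown of the linear system is $\theta=(\theta_{\sigma,k})$, with $\theta_{\sigma,k}\in\mathbb R^M$ for $\sigma\in\Sigma$ and $1\le k\le K$. Take orthogonal matrices $U_{\sigma,k}$ and a fixed unit vector $e$, and use the convention $\theta_{\sigma,0}=2^{-R_p/2}e$. Component $i$ has the residual

$$r_i(\theta)_{\sigma,k}=\begin{cases}\theta_{\sigma,k}-\rho U_{\sigma,k}\theta_{\sigma,k-1},& i\notin A_{\sigma,k},\\ 0,& i\in A_{\sigma,k}.\end{cases} \tag{2}$$

All residuals vanish at the point

$$\theta^*_{\sigma,k}=2^{-R_p/2}\rho^k\,U_{\sigma,k}\cdots U_{\sigma,1}e,\qquad \|\theta^*\|\le2\rho .$$

We can write $r_i(\theta)=(I-G_i)(\theta-\theta^*)$ with $G_i=\Pi_i+\rho(I-\Pi_i)U$. Here $\Pi_i$ projects onto the coordinates with $i\in A_{\sigma,k}$, and $U$ is a block shift with $\|U\|\le1$. Since $\mathbb E_i\Pi_i\preceq\rho^2I$, every vector $a$ satisfies

$$\|G_i\|\le2,\qquad \mathbb E_i\|G_ia\|^2\le4\rho^2\|a\|^2,\qquad \mathbb E_i\|G_i^\top a\|^2\le4\rho^2\|a\|^2. \tag{3}$$

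To keep magnified vectors bounded, we use the classical Gaussian feature map

$$\varphi(z)=\exp(-\|z\|^2/2)\,\big(z^{\otimes k}/\sqrt{k!}\big)_{k\ge0},$$

which takes values in a Hilbert space $\mathcal H$. Given a *key* $\nu\in[M]$, let $\Phi(z)\in\mathcal H^M$ have $\varphi(z)$ in position $\nu$ and zeros elsewhere. Then

$$\langle\Phi(z),\Phi(z')\rangle=\exp(-\|z-z'\|^2/2). \tag{4}$$

The *tube* is the set of points at distance less than $1/20$ from the image of $\Phi$. The tubes of different keys are disjoint, and none contains $0$. The first lemma decodes the points of the tube.

**Lemma 3.1.** *The map $\Phi$ is 1-Lipschitz, and its first three derivatives are bounded by $C$. For $x$ in the tube, $\|x-\Phi(z)\|$ has a unique minimizer $Z(x)$. The map $Z$ is smooth, with $\|DZ\|\le2$ and $\|D^2Z\|\le C$. Moreover, $Z(\Phi(z))=z$ and $DZ(\Phi(z))=D\Phi(z)^\top$.*

*Proof.* Differentiating (4) gives $\|D^k\Phi(z)[a,\dots,a]\|^2=(2k-1)!!\,\|a\|^{2k}$. The bounds on $\Phi$ follow by polarization.

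Write $x=\Phi(z_0)+w$ with $\|w\|<1/20$. We must maximize

$$h(z)=\langle x,\Phi(z)\rangle=\exp(-\|z-z_0\|^2/2)+\langle w,\Phi(z)\rangle .$$

If $\|z-z_0\|\ge1/2$, then $h(z)\le \exp(-1/8)+1/20<19/20\le h(z_0)$. If $\|z-z_0\|\le1/2$, then

$$\nabla^2h(z)\preceq\Big(-\tfrac34\exp(-1/8)+\tfrac{\sqrt3}{20}\Big)I\preceq-\tfrac12I .$$

Hence the maximizer is unique. The implicit function theorem gives $DZ=-(\nabla^2h(Z))^{-1}D\Phi(Z)^\top$, which has norm at most $2$. Differentiating again and using $\|x\|\le2$ bounds $D^2Z$. When $w=0$, we have $Z=z_0$ and $\nabla^2h(Z)=-I$. □

The segment has blocks numbered $t=0,\dots,T$, each a variable in $\mathcal H^M$, where

$$T=5K+\lceil R_p/\log\Lambda\rceil,\qquad\text{so that}\qquad \Lambda^T2^{-R_p/2}\rho^K\ge1. \tag{5}$$

Block $t$ has the *target* $u=\Phi(\Lambda^t\theta^*)$. For a value $x$ of this block in the tube, put $\zeta=Z(x)-\Lambda^t\theta^*$ and

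$$E(x)=\tfrac12\|\zeta\|^2+\tfrac12\|x-\Phi(Z(x))\|^2,$$
$$E_i(x)=\tfrac12\|(I-G_i)\zeta\|^2+\tfrac12\|x-\Phi(Z(x))\|^2 .$$

Let $\xi=x-u$. The triangle inequality gives $\|\xi\|\le2\sqrt{E(x)}$. If $\|\xi\|<1/20$, Lemma 3.1 gives $E(x)\le3\|\xi\|^2$. With $Y=D\Phi(\Lambda^t\theta^*)$, it also gives

$$\nabla E(x)=DZ(x)^\top\zeta+x-\Phi(Z(x))=YY^\top\xi+(\xi-YY^\top\xi)+\mathcal O(\|\xi\|^2).$$

Consequently, there is a universal $\delta\in(0,1/100)$ such that

$$\|\xi\|\le\delta\ \Rightarrow\ E(x)\le3\delta^2,\qquad E(x)\le6\delta^2\ \Rightarrow\ \langle\nabla E(x),\xi\rangle\ge0. \tag{6}$$

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $|\chi'|\le2$. The clipping map $\kappa(y)=\chi(\|y\|^2/100)\,y$ is the identity for $\|y\|\le10$. It satisfies $\|\kappa\|\le15$, $\|D\kappa\|\le9$ and $\|D^2\kappa\|\le C$.

For $t<T$, the *link* from block $t$, with value $x$, to the next block, with value $y$, is

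$$\psi_i(x,y)=-\chi\Big(\frac{E_i(x)}{3\delta^2}\Big)\big(15+\langle\kappa(y),\Phi(z_i)\rangle\big),\qquad z_i=\Lambda^{t+1}\theta^*+\Lambda G_i\zeta. \tag{7}$$

We compare it with the *ideal link*

$$\psi^*(x,y)=-\chi\Big(\frac{E(x)}{3\delta^2}\Big)\big(15+\langle\kappa(y),u'\rangle\big), \tag{8}$$

where $u'$ is the target of the next block. The *exit link*, from block $T$ to the first block of the next segment, is (8) with $u'$ replaced by the vector $\Phi(0)$ of that segment. All links are set to zero for $x$ outside the tube. They are smooth, because they vanish whenever $\|x-\Phi(Z(x))\|\ge4\delta$.

Number the blocks of all segments consecutively as $x_1,\dots,x_J$, and let $\psi_{i,j}$ be the link leaving block $j$. With $\Phi(0)$ taken from the first segment, define

$$f_i(x)=\tfrac12\|x\|^2-\langle\kappa(x_1),\Phi(0)\rangle+\sum_{j<J}\psi_{i,j}(x_j,x_{j+1}). \tag{9}$$

Then $f_i(0)=0$ and $f_i\ge-30J$. By (5),

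$$J\le10\Lambda^{10}Q/n+7P+H/\log\Lambda. \tag{10}$$

Finally, for each segment choose by compactness a finite-dimensional subspace $\mathcal H_0\subset\mathcal H$ that is within distance $1/\Lambda$ of every $\varphi(z)$ with $\|z\|\le\Lambda^T$. We restrict its blocks to $\mathcal H_0^M$. This turns (9) into a function on $\mathbb R^d$, where $d$ does not depend on the lists, matrices or keys.

The next lemma shows that the magnification does not harm mean-squared smoothness.

**Lemma 3.2.** *Every link (7) satisfies, at every point and for every unit direction $h$,*

$$\|\nabla^2\psi_i\|\le C\Lambda^2,\qquad \mathbb E_i\|\nabla^2\psi_i\,h\|^2\le C,\qquad \mathbb E_i\|\nabla\psi_i-\nabla\psi^*\|\le C/\Lambda .$$

*Hence (9) satisfies Assumption 3.1 with constant $C\Lambda^2$ and Assumption 3.2 with constant $C$.*

*Proof.* We may assume that $x$ is in the tube. Write $\psi_i=-\alpha_i\beta_i$ for the two factors in (7). On the support of $\alpha_i$ we have $\|(I-G_i)\zeta\|\le4\delta$. By (3) and Lemma 3.1, $\alpha_i$ and its first two derivatives are therefore bounded by $C$. Also $0\le\beta_i\le30$ and

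$$\nabla_x\beta_i=\Lambda DZ(x)^\top w_i,\qquad \nabla_y\beta_i=D\kappa(y)^\top\Phi(z_i),\qquad w_i=G_i^\top D\Phi(z_i)^\top\kappa(y). \tag{11}$$

It follows that $\|\nabla\psi_i\|\le C\Lambda$ and $\|\nabla^2\psi_i\|\le C\Lambda^2$ for all $i$.

Fix $(x,y)$ and $h=(h_x,h_y)$, and let $Y'=D\Phi(\Lambda^{t+1}\theta^*)$. Call $i$ *regular* if both $\|G_ia\|$ and $\|G_i^\top a\|$ are at most $\Lambda^{-3}\|a\|$ for each of the four vectors

$$a=\zeta,\qquad DZ(x)h_x,\qquad Y'^\top\kappa(y),\qquad Y'^\top D\kappa(y)h_y .$$

These vectors do not depend on $i$. By (3) and Markov's inequality, the fraction of irregular indices is at most $32\rho^2\Lambda^6=32\Lambda^{-4}$. They contribute at most $C$ to the second claimed bound and $C\Lambda^{-3}$ to the third.

Let $i$ be regular. If $\|\zeta\|>1$, then $\psi_i$ and $\psi^*$ both vanish near $(x,y)$. Otherwise,

$$\|z_i-\Lambda^{t+1}\theta^*\|\le\Lambda^{-2},\qquad \|\Phi(z_i)-u'\|+\|D\Phi(z_i)-Y'\|\le C\Lambda^{-2},$$

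and so $\|w_i\|\le C\Lambda^{-2}$. Denote derivatives along $h$ by a dot. Then $\|\dot z_i\|=\Lambda\|G_iDZ(x)h_x\|\le2\Lambda^{-2}$, and

$$\dot w_i=G_i^\top\big(D^2\Phi(z_i)[\dot z_i]\big)^\top\kappa(y)+G_i^\top D\Phi(z_i)^\top D\kappa(y)h_y$$

has norm at most $C\Lambda^{-2}$. Now (11) gives $\|\nabla_x\beta_i\|\le C/\Lambda$, $\|\nabla_y\beta_i\|\le9$ and $\|\nabla^2\beta_i\,h\|\le C$. The product rule yields $\|\nabla^2\psi_i\,h\|\le C$.

Regularity for $a=\zeta$ also gives $|E_i-E|+\|\nabla E_i-\nabla E\|\le C\Lambda^{-2}$. Comparing (7) with (8), we obtain $\|\nabla\psi_i-\nabla\psi^*\|\le C/\Lambda$. This proves the three bounds.

The other terms of (9) have Hessians bounded by $C$, and each block occurs in at most two links. Thus $\|\nabla^2f_i\|\le C\Lambda^2$ and $\mathbb E_i\|\nabla^2f_i\,a\|^2\le C\|a\|^2$ for all $a$. Integrating along line segments proves the last claim, which is preserved by restriction to a subspace. □

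Next, we show that a small gradient forces every block to its target.

**Lemma 3.3.** *If $x\in\mathbb R^d$ and $\|\nabla f(x)\|\le\delta/2$, then every block of $x$ is within distance $\delta$ of its target.*

*Proof.* Let $f^*$ be (9) with all links ideal and with $\Phi(0)$ replaced by the first target. By Lemma 3.2 and $\|\Phi(0)-\Phi(\theta^*)\|\le2\rho$, each block of $\nabla f-\nabla f^*$ has norm at most $C/\Lambda$.

Suppose that $j$ is the first block for which $\xi=x_j-u_j$ has norm larger than $\delta$. By (6), the gate of the preceding link, if there is one, equals $1$. The unrestricted gradient of $f^*$ in block $j$ is therefore

$$g=x_j-D\kappa(x_j)^\top u_j+\mu\nabla E(x_j),\qquad 0\le\mu\le C,$$

where the last term is absent unless $E(x_j)\le6\delta^2$. Let $\Pi$ be the projection onto $\mathcal H_0^M$.

If $\|x_j\|>10$, the last term is absent and $\|\Pi g\|\ge10-9=1$. Otherwise $D\kappa(x_j)=I$, so $\|g\|\le C$ and $\langle g,\xi\rangle\ge\|\xi\|^2$ by (6). Since $\|\xi-\Pi\xi\|\le1/\Lambda$,

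$$\|\Pi g\|\,\|\xi\|\ge\langle g,\Pi\xi\rangle\ge\|\xi\|^2-C/\Lambda .$$

In both cases $\|\nabla f(x)\|\ge\delta-C/\Lambda$. This exceeds $\delta/2$ when $\Lambda_0$ is large. □

### 3.2 The lower bound

Fix an algorithm and denote its randomness by $\omega$. Draw all matrices $U_{\sigma,k}$ from the Haar measure and all keys uniformly, independently of each other and of $\omega$.

The lists must be chosen without circularity, since the plans depend on the objective. We use a *truncated run*, in which the calls of stage $p$ are answered from (9) with the exit link of segment $p$ and all later links deleted. Its plan in stage $p$ depends only on $\omega$ and on segments $1,\dots,p-1$. Given these segments, let $\Sigma_p$ list the $2^{R_p}$ most probable plans over $\omega$, with ties broken lexicographically. This defines the lists inductively, and $\Sigma_p$ is independent of the matrices and keys of segments $p,\dots,P$.

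Let $\mathcal B$ be the event that one of the following happens in some stage $p$ of the truncated run.

- **(a)** A query places a block of a later segment in the tube of that segment.
- **(b)** The plan belongs to $\Sigma_p$, and a query places the last block of segment $p$ in the tube with $E\le6\delta^2$. For $p=P$, the output counts as a query.

**Lemma 3.4.** *As $M\to\infty$, $\Pr(\mathcal B)\to0$ uniformly over all algorithms with the given $Q_p$ and $R_p$.*

*Proof.* The queries of stage $p$ are independent of later keys, and a point lies in the tube of at most one key. Hence (a) has probability at most $QJ/M$.

For (b), fix $p$ and condition on $\omega$ and the earlier segments. Suppose that the plan is the entry $\sigma$ of $\Sigma_p$. Condition further on the key and on all matrices of segment $p$ except $U_k:=U_{\sigma,k}$, $1\le k\le K$. Put $e_0=e$ and $e_k=U_ke_{k-1}$.

The link (7) depends on the matrices only through the residual, because

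$$(I-G_i)\zeta=\Lambda^tr_i(\Lambda^{-t}Z(x)),\qquad z_i=\Lambda\big(Z(x)-(I-G_i)\zeta\big).$$

Its value and gradient need one evaluation of $r_i$ and two products with $(I-G_i)^\top$. Each oracle call can thus be simulated by at most $3T$ products with each $U_k$ or its transpose. By (2), the calls of window $k$ use no product with $U_k$ or $U_k^\top$.

For $1\le k\le K$, consider the products with $U_k$ and $U_k^\top$ made before window $k$. Let $V_{k-1}$ be the span of the inputs to $U_k$ and the outputs of $U_k^\top$, so that $V_0=\{0\}$. Let $V_K$ be the span of the vectors $Z(x)_{\sigma,K}$, where $x$ ranges over the values in the tube that the queries of this stage give to the last block of segment $p$. All these spaces have dimension at most $B=3TQ+1$.

Condition on the matrices $U_j$ with $j\ne k$ and on the products with $U_k,U_k^\top$ made before window $k$. This determines $e_{k-1}$ and $V_{k-1}$. It also determines the run through the end of window $k$, and hence $V_k$.

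Revealing one product of a Haar matrix leaves it Haar distributed between the two orthogonal complements. By induction, the same holds for adaptively chosen products. Thus $U_k$ restricted to $V_{k-1}^\perp$ is a uniformly random isometry onto a known space of dimension at least $M-B$. Splitting $e_{k-1}$ along $V_{k-1}$ and its complement gives

$$\mathbb E\|\Pi_{V_k}e_k\|\le\mathbb E\|\Pi_{V_{k-1}}e_{k-1}\|+\sqrt{B/(M-B)} .$$

Therefore $\mathbb E\|\Pi_{V_K}e_K\|\le K\sqrt{B/(M-B)}$.

If (b) occurs, then $\|Z(x)-\Lambda^T\theta^*\|\le1/2$ for one of the above values $x$. By (5), $Z(x)_{\sigma,K}$ is then within $1/2$ of $\lambda e_K$ for some $\lambda\ge1$, so $\|\Pi_{V_K}e_K\|\ge1/2$. This has probability at most $2K\sqrt{B/(M-B)}$. Summing over $p$ finishes the proof, because $J$, $K$ and $B$ do not depend on $M$. □

We can now prove the main result.

**Theorem 3.1.** *There are universal constants $c>0$ and $s_0$ with the following property. Let $s_0\le s\le n$, and consider an algorithm with $P$ stages, order entropy $H$, and $Q\le nN/s$ calls.*

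*(i) If it solves (1) under Assumption 3.1, then $H+P\ge cN$.*

*(ii) If it solves (1) under Assumption 3.2, then $H/\log s+P\ge cN$.*

*Proof.* Take $\Lambda=\Lambda_0$ in case (i) and $\Lambda=s^{1/20}$ in case (ii). By Lemma 3.2, the function (9) satisfies the relevant assumption with a universal constant $L_0$. Rescale it to

$$\frac L{L_0}\lambda^2f_i(x/\lambda),\qquad \lambda=\frac{2L_0\epsilon}{L\delta}.$$

The smoothness constant becomes $L$, and the gradient threshold $\delta/2$ becomes $\epsilon$. The gap is at most $\Delta$ provided that $J\le c_1N$, where $c_1=\delta^2/(120L_0)$. Suppose that this holds, and absorb the rescaling into the algorithm.

By Lemma 3.4, we can choose $M$, and then fix the matrices and keys, so that

$$\gamma:=\Pr\nolimits_\omega(\mathcal B)\le2^{-P}/10 .$$

This fixes one instance of the class. Let $\gamma_p$ be the probability that the truncated plan of stage $p$ is not in $\Sigma_p$.

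If $\mathcal B$ does not occur and the plans before stage $p$ are listed, then the deleted links vanish near all queries before stage $p$. The true and truncated runs therefore agree up to that time and choose the same plan for stage $p$. The true plan takes at most $2^{R_p}$ values, and $\Sigma_p$ contains the most probable truncated plans. Hence

$$\gamma_p\le\gamma+\gamma_1+\dots+\gamma_{p-1},$$

and by induction $\gamma+\gamma_1+\dots+\gamma_P\le2^P\gamma\le1/10$.

With probability at least $9/10$, all plans are thus listed and $\mathcal B$ does not occur. Then the two runs agree entirely. By (6) and the absence of (b), the last block of the output is farther than $\delta$ from its target. Lemma 3.3 shows that the algorithm fails, which is a contradiction.

It follows that $J>c_1N$, and (10) gives

$$c_1N<10\Lambda^{10}N/s+7P+H/\log\Lambda .$$

For large $s_0$, the first term on the right is at most $c_1N/2$ in both cases. This proves (i) and (ii). □

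### 3.3 The matching upper bound

In Algorithm 1 the inner iterates depend on the batch that is being reused. The next lemma shows that this is harmless for $q$ steps under individual smoothness. We omit the index $k$ and condition on $\tau$ and $v$.

**Lemma 3.5.** *Let $w(x)=\nabla\hat f(x)-\nabla\hat f(\tau)-\nabla f(x)+\nabla f(\tau)$. If $\ell=1$, or if $\ell=q$ and Assumption 3.1 holds, then*

$$\sum_{j<\ell}\mathbb E\|w(x^j)\|^2\le\|v\|^2/15 .$$

*Proof.* For $\ell=1$, we have $w(x^0)=0$. Otherwise $\hat f$ is $2L$-smooth and $w$ is $3L$-Lipschitz. Define the batch-independent sequence

$$y^0=\tau,\qquad y^{j+1}=y^j-\eta\big(v+\nabla f(y^j)-\nabla f(\tau)\big).$$

Induction gives $\|y^j-\tau\|\le(2^j-1)\eta\|v\|$. Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. By pairwise independence,

$$|w(y^j)|_2\le2L\|y^j-\tau\|/\sqrt b\le2^{j-1}\|v\|/\sqrt b .$$

Subtracting the two recursions gives $|x^{j+1}-y^{j+1}|_2\le2|x^j-y^j|_2+\eta|w(y^j)|_2$. Therefore $|x^j-y^j|_2\le j2^{j-2}\eta\|v\|/\sqrt b$, and

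$$|w(x^j)|_2\le|w(y^j)|_2+3L|x^j-y^j|_2\le4^j\|v\|/\sqrt b .$$

The claim follows from $\sum_{j<q}16^j\le b/15$. □

**Theorem 3.2.** *Algorithm 1 makes $\mathcal O(nN/b)$ calls. With $\ell=q$, it solves (1) under Assumption 3.1 using $\mathcal O(N)$ random bits. With $\ell=1$, it solves (1) under Assumption 3.2 using $\mathcal O(N\log b)$ random bits.*

*Proof.* Under either assumption $f$ is $L$-smooth, and the $F_a$ are mean-squared smooth with constant $2L$. Put $d_k=v_k-\nabla f(\tau_k)$ and $W_k=\sum_{j<\ell}\mathbb E\|g_k^j\|^2$.

The map $\pi_k'$ is independent of the iterates of round $k$, and its $\ell b\le m$ arguments are distinct. Hence either $d_{k+1}=0$ by a reset, or

$$\mathbb E\|d_{k+1}\|^2\le\mathbb E\|d_k\|^2+\frac{4L^2\eta^2}{b}W_k=\mathbb E\|d_k\|^2+\frac{W_k}{4b}.$$

Each $W_k$ affects at most $\lceil b/\ell\rceil-1\le b/\ell$ later rounds, so $\ell\sum_k\mathbb E\|d_k\|^2\le\frac14\sum_kW_k$. Since $g_k^0=v_k$, Lemma 3.5 yields

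$$\sum_{k,j}\mathbb E\|g_k^j-\nabla f(x_k^j)\|^2\le2\Big(\frac14+\frac1{15}\Big)\sum_kW_k\le\frac34\sum_kW_k. \tag{12}$$

The standard descent inequality for an $L$-smooth function (see [7] or [1, Lemma 3.1]) states that

$$f(x-\eta g)\le f(x)-\frac\eta2\|\nabla f(x)\|^2-\frac\eta2(1-\eta L)\|g\|^2+\frac\eta2\|g-\nabla f(x)\|^2 .$$

Summing it and using (12) with $1-\eta L=3/4$, we get $\sum_{k,j}\mathbb E\|\nabla f(x_k^j)\|^2\le8L\Delta$. Thus $\mathbb E\|\nabla f(\hat x)\|^2\le8L\Delta/S\le\epsilon^2/3$, and Markov's inequality gives success probability at least $2/3$.

There are at most $2S$ inner steps. Each uses at most $4b$ group gradients, that is, at most $8n/b$ calls. There are at most $1+2S/b$ full gradients. The total is at most $n+18Sn/b=\mathcal O(nN/b)$, because $b\le N$. Each round uses $32q$ bits, so the algorithm uses at most $64qS/\ell+\log S$ bits. □

**Corollary 3.1.** *Let $C\le s\le\min\{\sqrt n,N\}/C$ for a large universal constant $C$. Among epoch-wise algorithms that solve (1) with at most $nN/s$ calls, the least order entropy is*

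$$\Theta(N)\ \text{ under Assumption 3.1},\qquad \Theta(N\log s)\ \text{ under Assumption 3.2}.$$

*If such an algorithm is driven by an $R$-bit seed, then $R=\Omega(s)$ and $R=\Omega(s\log s)$, respectively. If in addition $P=\mathcal O(1)$, then $R=\Omega(N)$ and $R=\Omega(N\log s)$, respectively.*

*Proof.* An epoch-wise algorithm has $P\le Q/n\le N/s$, so the term $P$ in Theorem 3.1 can be absorbed. The upper bounds follow from Theorem 3.2 with $b=\Theta(s)$. The seed bounds follow from $H\le PR$. □

**Remark 3.1.** *By the lower bound $\Omega(n+\sqrt nN)$ of [8], the range of $s$ in Corollary 3.1 cannot be extended upward by more than a constant factor. For $N\ge\sqrt n$, the optimal gradient complexity therefore costs order entropy $\Theta(N)$ under Assumption 3.1 and $\Theta(N\log n)$ under Assumption 3.2.*

**Remark 3.2.** *The order entropy counts a reused seed again in each stage. The seed bounds are tight when $P=\mathcal O(1)$, and in particular when $N=\Theta(s)$. For many data-dependent stages, the best seed length is determined here only up to the factor $P$. The hard instances have a very large dimension and depend on the algorithm. They are not claimed to be efficiently computable, so they do not rule out the use of pseudorandom generators on ordinary objectives.*

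## 4 Applications

Table 1 collects the consequences for a speed-up $s$ in the range of Corollary 3.1.

Table 1: Randomness needed to be $s$ times faster than gradient descent

| Quantity | Assumption 3.1 | Assumption 3.2 |
|---|---|---|
| Seed length implied by [9] | $\Omega(\log s)$ | $\Omega(\log s)$ |
| Order entropy, data-dependent epochs | $\Theta(N)$ | $\Theta(N\log s)$ |
| Seed length, data-dependent epochs | $\Omega(s)$ | $\Omega(s\log s)$ |
| Seed length, $\mathcal O(1)$ stages | $\Theta(N)$ | $\Theta(N\log s)$ |

First, consider PVR-RG [1]. Insert a dummy full pass whenever the Bernoulli trial does not refresh the anchor. This changes the cost by a constant factor and makes the indices independent of the coins. With prescribed permutations we then have $P=1$ and $H=0$, so $\Omega(nN)$ calls are necessary for large $n$ and $N$. This holds for every step size and refresh probability, and for every other update rule that uses these indices.

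Second, suppose that the permutations are random but independent of the data. A single shuffle has $H\le\lceil\log n!\rceil$, and a generator with an $R$-bit seed has $H\le R$. The bound $\Omega(nN)$ then holds as soon as $N\ge Cn\log n$ or $N\ge C(R+1)$, respectively, even if the iterates are perturbed by unlimited independent noise.

Finally, suppose that each permutation is computed from earlier epochs, for example by balancing gradients, sorting losses, or hashing the iterates into a new seed. If the whole algorithm uses $R$ random bits, then its worst-case speed-up is $\mathcal O(R+1)$ under Assumption 3.1 and $\mathcal O(1+R/\log(R+2))$ under Assumption 3.2, at every accuracy.

## 5 Conclusion

This paper determined the order entropy that epoch-wise algorithms need in order to outperform gradient descent on nonconvex finite sums, allowing the orders to depend on the data. The requirement grows with the logarithm of the speed-up under mean-squared smoothness, and it is a single threshold under individual smoothness. Two questions remain open. One is whether data-dependent orders can reuse one short seed over many epochs. The other is whether similar bounds hold when the index is chosen afresh after every oracle call.

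## References

[1] X. Jiang, X. Zeng, and A. M.-C. So, "Probabilistic variance-reduced shuffling gradient descent algorithm for nonconvex optimization."

[2] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *Advances in Neural Information Processing Systems*, 2020.

[3] G. Malinovsky, A. Sailanbayev, and P. Richtárik, "Random reshuffling with variance reduction: New analysis and better rates," in *Conference on Uncertainty in Artificial Intelligence*, 2023.

[4] D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, and A. Beznosikov, "Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling," arXiv:2502.14648, 2025.

[5] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," in *Advances in Neural Information Processing Systems*, 2022.

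[6] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Advances in Neural Information Processing Systems*, 2018.

[7] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *International Conference on Machine Learning*, 2021.

[8] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[9] N. Emmenegger, R. Kyng, and A. N. Zehmakan, "On the oracle complexity of higher-order smooth non-convex finite-sum optimization," in *International Conference on Artificial Intelligence and Statistics*, 2022.

[10] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, 2016.

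[11] W. M. Hoza and A. R. Klivans, "Preserving randomness for adaptive algorithms," arXiv:1611.00783, 2018.

[12] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," arXiv:2509.02526, 2025.

[13] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," in *Advances in Neural Information Processing Systems*, 2022.

[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[15] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Advances in Neural Information Processing Systems*, 2013.

[16] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *International Conference on Machine Learning*, 2017.

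[17] B. Chor and O. Goldreich, "On the power of two-point based sampling," *Journal of Complexity*, vol. 5, pp. 96–106, 1989.
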